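# Split Hamiltonian Monte Carlo beyond the stability limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split Hamiltonian Monte Carlo (HMC) alternates the exact flow of a quadratic Hamiltonian with kicks from a remainder $U_1$. However small $U_1$ is, linear stability is lost at a stepsize set by the smallest standard deviation of the Gaussian part. We show that this limit does not in general determine the cost of sampling. With the customary randomization of the stepsize and no preconditioning, the rejection rate obeys a bound that is uniform in the stiffness, also for non-Gaussian targets. No multistage splitting improves the order of the resulting cost. For Gaussian targets we find the worst-case number of timesteps up to absolute constants. There are four regimes, and the stability limit gives the right answer in one of them.

## 1 Introduction

This paper is concerned with the cost of split HMC when the Gaussian part of the target has widely different scales.

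Let the target density be proportional to $\exp(-\frac12\theta^T\mathcal J\theta-U_1(\theta))$, $\theta\in\mathbb R^d$. Shahbaba, Lan, Johnson and Neal [15] proposed to integrate the quadratic part of the Hamiltonian exactly, expecting that a slowly varying $U_1$ would then allow long timesteps. Casas, Sanz-Serna and Shaw [7] disputed this. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme standard deviations of the Gaussian part, and put $\Lambda=\sigma_{\max}/\sigma_{\min}$. They showed that the kick-rotate-kick (KRK) and rotate-kick-rotate (RKR) integrators become unstable at stepsize $\epsilon\approx\pi\sigma_{\min}$ for arbitrarily small $U_1$. A useful trajectory lasts about $\sigma_{\max}$, so they inferred that of the order of $\Lambda$ timesteps are needed unless the dynamics is preconditioned. In [8] they proved that KRK and RKR have an optimal stability property among rotation/kick splittings.

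Stability describes arbitrarily long integrations with one stepsize. The samplers in [7] integrate for a short time and draw a new stepsize for every proposal. We therefore ask: *how many timesteps do these samplers need if the stability limit is ignored?*

We measure lengths in units of $\sigma_{\max}$ and obtain the following results.

1. Section 3 shows that in the counterexample of [7] a single timestep gives a high acceptance rate, whatever the value of $\Lambda$. The stability calculation in [7] is correct, but the conclusion about cost does not follow from it.
2. Section 4 treats general $U_1$ and the unmodified algorithms of [7]. With $L$ timesteps the rejection rate is $O(\sqrt{N/L})$, uniformly in $\mathcal J$ and $d$. Here $N$ is a mean square of the first two derivatives of $U_1$.
3. Section 5 shows that, for quadratic $U_1$ with Hessian of norm at most $\kappa\le1/2$, the worst-case number of timesteps has exact order
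$$1+\min\{D,\ \Lambda+\Lambda^{1/2}D^{1/4}\},\qquad D=\kappa^2d.$$
4. Section 6 shows that every consistent splitting into rotations and kicks needs, in the worst case, a constant multiple of $\min\{N,\Lambda\}$ kicks. It also exhibits a stiff limit in which the best acceptance rate is $0.234$, rather than the usual $0.651$ [2].

KRK is known in numerical analysis as the impulse method. At resonant stepsizes its momentum error is not small uniformly in the frequencies [10]. The established remedies are to mollify the force [10], to impose non-resonance conditions [11, Ch. XIII], to replace the rotation by a Cayley transform [4, 12], or to change the mass matrix [3, 7]. We use none of them.

Randomization against resonances in HMC goes back to Mackenzie [13]. For the Verlet integrator, random durations give costs proportional to $\Lambda$, both for Gaussian targets [1] and beyond [5], with stepsizes inside the stability interval. The integrator of [6] draws a random number at every timestep. Here there is only one per trajectory, so the local errors are strongly dependent.

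The proofs of Theorems 1 and 2 occupy the two appendices. Our estimates concern stationarity or warm starts, the constants have not been optimized, and we report no experiments.

## 2 Preliminaries

### 2.1 The samplers

Let $\mathcal J$ be symmetric and positive definite, $\Omega=\mathcal J^{1/2}$, and
$$H(\theta,p)=\tfrac12|p|^2+\tfrac12\theta^T\mathcal J\theta+U_1(\theta).$$
Rescaling $\theta$ and time by a common factor does not alter the algorithms. We therefore assume $\Omega\succeq I$, that is, $\sigma_{\max}\le1$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms, and a prime on a map denotes its Jacobian.

Throughout, $U_1$ is $C^2$ with bounded Hessian and the target $\mu$ has finite second moments. We write $\Pi$ for the law with density $\rho\propto e^{-H}$.

In the variables $z=(x,p)$, $x=\Omega\theta$, the equations of motion are
$$\dot z=Az+F(z),\qquad A=\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix},\qquad F(z)=\begin{pmatrix}0\\-\nabla U_1(\Omega^{-1}x)\end{pmatrix}.$$
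Their flow $\varphi_t$ preserves $\Pi$. A *rotation* is the orthogonal map $R_t=e^{tA}$ and a *kick* is the map $\mathcal K_b(z)=z+bF(z)$. One timestep of KRK is $\mathcal K_{\epsilon/2}\circ R_\epsilon\circ\mathcal K_{\epsilon/2}$, and one of RKR is $R_{\epsilon/2}\circ\mathcal K_\epsilon\circ R_{\epsilon/2}$.

As in [7, Algorithm 2], each transition draws $p\sim\mathcal N(0,I)$ and, independently, $\epsilon$ uniform on $[0.8\bar\epsilon,\bar\epsilon]$. It applies the map $\Psi$ given by $L$ timesteps of length $\epsilon$. The result is accepted with probability $\min\{1,e^{-\Delta}\}$, where $\Delta=H\circ\Psi-H$. We put
$$T=L\bar\epsilon,\qquad \tau=L\epsilon .$$
The duration recommended in [7] is $T=\pi/2$. Unless stated otherwise, everything below applies to both KRK and RKR.

### 2.2 The rejection rate

For a volume-preserving $\Psi$, the rejection rate at stationarity is
$$r(\Psi)=1-\int\min\{\rho,\rho\circ\Psi\}=\tfrac12\|\rho\circ\Psi-\rho\|_{L^1}.$$
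Moreover, $\mathbb E\Delta$ is the relative entropy of $\rho$ with respect to $\rho\circ\Psi$. The triangle inequality and Pinsker's inequality give the standard bounds
$$r(\Psi_2\circ\Psi_1)\le r(\Psi_1)+r(\Psi_2),\qquad r(\Psi)^2\le\tfrac12\mathbb E\Delta. \tag{1}$$
Both remain true after averaging $r(\cdot)$ and $\mathbb E\Delta$ over $\epsilon$. We denote the averaged rejection rate by $r$.

### 2.3 Splitting as quadrature

Consider any composition $\Psi$ of rotations, of total length $\tau$, and $m$ kicks. Let the $i$-th kick have length $b_i$ and be preceded by rotations of total length $t_i$. With $F_t(w)=R_{-t}F(R_tw)$ and $w_0=w(0)=z$, we have
$$\begin{aligned}\Psi(z)&=R_\tau w_m,& w_i&=w_{i-1}+b_iF_{t_i}(w_{i-1}),\\ \varphi_t(z)&=R_tw(t),&\dot w&=F_t(w).\end{aligned} \tag{2}$$
The $t_i$ and $b_i$ are the nodes and weights of the trapezoidal rule for KRK and of the midpoint rule for RKR. This view of the impulse method is classical; see [10, 11].

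Let $Q_k[f]$ be the quadrature sum of $f$ over $[0,k\epsilon]$ minus the integral. Summing a geometric series gives
$$Q_k[e^{\zeta t}]=\epsilon\,\eta(\epsilon\zeta)\,(e^{k\epsilon\zeta}-1), \tag{3}$$
where $\eta(y)=\frac12\coth\frac y2-\frac1y$ for KRK and $\eta(y)=\frac12\operatorname{csch}\frac y2-\frac1y$ for RKR. In particular, $q_k(\nu)=Q_k[e^{\mathrm i\nu t}]$ satisfies
$$|q_k(\nu)|=\epsilon\,|\sin k\xi|\,\Big|\chi(\xi)-\frac1\xi\Big|,\qquad \xi=\frac{\nu\epsilon}2, \tag{4}$$
with $\chi=\cot$ for KRK and $\chi=\csc$ for RKR. Removable singularities are filled in by continuity.

Constant forces can be treated exactly. Let $\Omega=\operatorname{diag}(\omega_j)$ and $U_1=\sum_jg_j\theta_j$. By (2), $\Psi-\varphi_\tau$ is a constant vector $u$, and
$$|u|^2=\sum_jg_j^2\,|q(\omega_j)|^2,\qquad q(\nu)=\sum_{i=1}^mb_ie^{\mathrm i\nu t_i}-\int_0^\tau e^{\mathrm i\nu t}dt. \tag{5}$$
In the variable $z$, the law $\Pi$ is then Gaussian with identity covariance. Hence, with $\Phi$ the standard normal distribution function,
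$$1-r(\Psi)=2\Phi(-|u|/2). \tag{6}$$

## 3 The counterexample reconsidered

Put $N_0=\mathbb E_\mu|\nabla U_1|^2$.

**Proposition 1.** *For every $\mathcal J$, $\epsilon$ and $L$, we have $r(\Psi)\le\tau\sqrt{N_0}$.*

*Proof.* Along a rotation $\dot H=p^T\nabla U_1$, and along a kick $\dot H=-p^T\nabla U_1$. Both flows preserve volume. For either flow $\phi_t$, therefore,
$$\|\rho\circ\phi_t-\rho\|_{L^1}\le t\,\mathbb E|p^T\nabla U_1|\le t\sqrt{N_0}.$$
Each flow is run for a total time $\tau$, and (1) finishes the proof. ∎

The example of [7, Section 3] has $d=2$, standard deviations $\sigma_1\le\sigma_2=1$ and $U_1=\frac\kappa2|\theta|^2$ with $\kappa>0$ small. Here $N_0\le2\kappa^2$, so $T=\pi/2$ gives $r\le\pi\kappa/\sqrt2$. For $\kappa=0.01$, one timestep yields an acceptance rate above 97% for every $\sigma_1$. The instability is present but slow: over a whole trajectory it amplifies $(x_1,p_1)$ by a factor of at most $e^{\kappa\sigma_1T}$.

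Proposition 1 says nothing when $N_0$ is large, and one would like a bound that improves with $L$. For a deterministic stepsize no such bound is uniform in the stiffness. Indeed, take $d=1$, $U_1=g\theta$ and the resonant frequency $\omega=2\pi/\epsilon$. Then (5) gives $|u|=|g|\tau$, however large $L$ is.

## 4 A bound that is uniform in the stiffness

The stepsize is randomized in [7] for the sake of ergodicity. It turns out that this also removes the obstruction just described. Assume that, for all $\theta$ and $\tilde\theta$,
$$\|\nabla^2U_1(\theta)\,\Omega^{-1}\|\le\kappa,\qquad \|(\nabla^2U_1(\theta)-\nabla^2U_1(\tilde\theta))\,\Omega^{-1}\|_F\le\gamma\,|\Omega(\theta-\tilde\theta)|, \tag{7}$$
and set
$$N_1=\mathbb E_\mu\|\nabla^2U_1\,\Omega^{-1}\|_F^2,\qquad N=N_0+N_1.$$
Since $\Omega\succeq I$, it is sufficient for (7) to hold with $\Omega$ replaced by $I$. The second condition is then the Frobenius–Lipschitz hypothesis familiar from the analysis of Verlet HMC [9]. No convexity is assumed.

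**Theorem 1.** *Under (7), for all $d$, $\Omega\succeq I$, $T>0$ and $L\ge1$,*
$$r^2\le116\,(1+\kappa)\big(1+16(\kappa+\gamma)T\big)\,\frac{T^2N}{L}. \tag{8}$$
*Furthermore, for $z\sim\Pi$,*
$$\mathbb E|\Psi(z)-\varphi_\tau(z)|^2\le25\,e^{2\kappa T}\,\frac{T^2N_0}L. \tag{9}$$

The proof is in Appendix A. For bounded $\kappa$, $\gamma$ and $T$, the theorem says that $O(1+N)$ timesteps produce proposals that are close to those of exact HMC and are usually accepted.

If $\nabla U_1(0)=0$ and $\kappa\le1/2$, then
$$N\le3\kappa^2d. \tag{10}$$
To see this, note that $N_1\le\kappa^2d$ and $|\nabla U_1|\le\kappa|x|$, while integration by parts gives $d=\mathbb E[x^T\nabla_xH]\ge\frac12\mathbb E|x|^2$.

### 4.1 Sampling paths

The quantity $N$ may stay bounded as $d\to\infty$. Let $X(s)=\sqrt{2/\pi}\sum_{j\le d}\theta_j\sin js$, $\Omega=\operatorname{diag}(1,\dots,d)$ and $U_1=\int_0^\pi V(X(s))\,ds$. Suppose that the first three derivatives of $V$ are bounded by $M$. The target is a spectral discretization of a Brownian bridge in the potential $V$.

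Bessel's inequality gives $|\nabla U_1|^2\le\pi M^2$. The Hessian of $U_1$ is the Galerkin matrix of multiplication by $V''(X)$. For any $v\in L^2(0,\pi)$, the Galerkin matrix $[v]$ satisfies
$$\|[v]\,\Omega^{-1}\|_F^2\le\frac2\pi\|v\|_{L^2}^2\sum_jj^{-2}\le\frac\pi3\|v\|_{L^2}^2 .$$
We may thus take $\kappa=M$ and $\gamma=2M$, and $N\le7M^2$.

A number of timesteps independent of $d$ therefore suffices, although the stability limit would ask for a multiple of $d$. Mesh-independent acceptance is usually obtained by preconditioning [3]. By contrast, the unadjusted Langevin schemes with exact rotations studied in [12] have invariant laws that become singular to the target as the mesh is refined.

### 4.2 Mixing

When $U_1$ is small, the number of transitions is also independent of the stiffness.

**Corollary 1.** *Assume (7) with $\kappa\le1/400$, and let $T=\pi/2$. Suppose that the initial law has a density $f\le M$ with respect to $\mu$, and that $f$ is $\ell$-Lipschitz as a function of $x$. After $n$ transitions the total variation distance to $\mu$ is at most $0.993^n\ell+nMr$, where $r$ satisfies (8).*

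*Proof.* Let $P$ be the transition kernel and $\tilde P$ the kernel that accepts every proposal. By (2), the map $z\mapsto w_m-z$ has Lipschitz constant at most $e^{\kappa T}-1\le0.004$. Two proposals from $x$ and $\tilde x$ with the same $p$ and $\epsilon$ thus differ by at most
$$|\cos(\tau\Omega)(x-\tilde x)|+0.004\,|x-\tilde x|.$$
For $\omega\ge1$,
$$\mathbb E\cos2\omega\tau=\cos(0.9\pi\omega)\,\frac{\sin(0.1\pi\omega)}{0.1\pi\omega}.$$
This is nonpositive for $\omega\le5/3$ and at most $3/\pi$ otherwise. So $(\mathbb E\cos^2\omega\tau)^{1/2}\le0.989$, and $\tilde P^nf$ is $0.993^n\ell$-Lipschitz.

In the variable $x$, the law $\mu$ is $(1-\kappa)$-strongly log-concave. By the Poincaré inequality, $\tilde P^nf$ is within $0.993^n\ell/\sqrt{1-\kappa}$ of its mean in $L^1(\mu)$. The two chains may be coupled to agree until the first rejection, and $P$ preserves $\mu$, so $\|P^nf-\tilde P^nf\|_{L^1(\mu)}\le nMr$. Consequently
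$$\|P^nf-1\|_{L^1(\mu)}\le2nMr+0.993^n\ell/\sqrt{1-\kappa}.$$
By reversibility, $P^nf$ is the density of the chain after $n$ transitions. ∎

## 5 The cost for Gaussian targets

We now extend the model problem of [7] to dimension $d$ and allow the perturbation to couple the components. For $\Lambda\ge1$ and $0<\kappa\le1/2$, let $\mathcal G(d,\kappa,\Lambda)$ be the class of targets with
$$I\preceq\Omega\preceq\Lambda I,\qquad U_1=\tfrac12\theta^TK\theta,\qquad K=K^T,\qquad\|K\|\le\kappa.$$

**Theorem 2.** *Let $T=\pi/2$, $D=\kappa^2d$ and*
$$\mathcal L=1+\min\{D,\ \Lambda+\Lambda^{1/2}D^{1/4}\}.$$
*There are absolute constants $c,C>0$ such that:*

*(a) if $L\ge C\mathcal L$, then $r\le0.1$ for every target in $\mathcal G(d,\kappa,\Lambda)$;*

*(b) there is a target in $\mathcal G(d,\kappa,\Lambda)$ for which $r\ge1/2$ whenever $L\le c\mathcal L$.*

The proof is in Appendix B. In particular, $\mathcal L$ is the worst-case cost under the tuning rule of [7], which asks for an acceptance rate of 65%. The four regimes are as follows.

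| Size of the perturbation | Order of $L$ | Comparison with the stability limit |
|---|---|---|
| $D\le1$ | $1$ | fewer timesteps suffice |
| $1\le D\le\Lambda$ | $D$ | fewer timesteps suffice |
| $\Lambda\le D\le\Lambda^2$ | $\Lambda$ | the limit gives the right order |
| $D\ge\Lambda^2$ | $\Lambda^{1/2}D^{1/4}$ | more timesteps are needed |

The second row has a simple interpretation. A random stepsize resonates with a fraction of about $1/L$ of the fast components, and each of these adds about $\kappa^2$ to the mean energy error. The barrier described in [7] is thus real for arbitrarily small $\kappa$, but it requires a dimension of order at least $\Lambda/\kappa^2$.

Preconditioning amounts to replacing $\Omega$ by $I$ and $K$ by $\Omega^{-1}K\Omega^{-1}$. By the case $\Lambda=1$ of the theorem, its worst-case cost has order $1+D^{1/4}$. It therefore remains advisable, in agreement with the experiments in [7]. However, the ratio of the two worst-case costs is at most of order $\Lambda^{3/4}$, a value reached at $D=\Lambda$.

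## 6 Multistage splittings and tuning

The cost given by Theorem 1 is linear in $N$, which is poor for a second-order integrator. More elaborate formulas do not help. Consider the target
$$\Omega=\operatorname{diag}(1,\dots,d),\qquad U_1=g\sum_j\theta_j, \tag{11}$$
for which $\kappa=\gamma=0$, $N=g^2d$ and $\Lambda=d$. A linear $U_1$ arises when the mode of a Gaussian target has been located inexactly.

**Theorem 3.** *Let $\Psi$ be any composition of rotations and $m$ kicks with real lengths, where the rotations and the kicks each have total length $\tau\in(0,2\pi]$. If $m\le\tau d/(4\pi)$, then for the target (11)*
$$1-r(\Psi)\le2\Phi\big(-|g|\tau/\sqrt{32}\big).$$

*Proof.* For $0\le j,l\le d$ define
$$M_{jl}=\int_0^\tau e^{\mathrm i(j-l)t}dt,\qquad \tilde M_{jl}=\sum_{i=1}^mb_ie^{\mathrm i(j-l)t_i}.$$
By Parseval's identity $0\preceq M\preceq2\pi I$, and $\tilde M$ has rank at most $m$. Let $E$ be the orthogonal projection onto the kernel of $\tilde M$. Then
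$$\sqrt{d+1}\,\|M-\tilde M\|_F\ge\operatorname{tr}\big((M-\tilde M)E\big)=\operatorname{tr}(ME)\ge(d+1)\tau-2\pi m\ge\frac{(d+1)\tau}2.$$
The entries of $\tilde M-M$ are $q(j-l)$, with $q(0)=0$ and $|q(-j)|=|q(j)|$. Hence
$$\|M-\tilde M\|_F^2\le2(d+1)\sum_{j=1}^d|q(j)|^2.$$
It follows that $\sum_{j=1}^d|q(j)|^2\ge\tau^2/8$, and we conclude by (5) and (6). ∎

Related matrix arguments give lower bounds for the quadrature of trigonometric polynomials [16].

The coefficients in Theorem 3 may be negative, random (independently of the state), or tuned to the target. With $g=4$ and $\tau\ge0.4\pi$, no formula with at most $d/10=N/160$ kicks reaches an acceptance rate of 38%. Given upper bounds $N$ and $\Lambda$, the choice $d=\lfloor\min\{N/16,\Lambda\}\rfloor$ yields the lower bound announced in the introduction.

The same target shows that the rate in (8) is exact. Fix $N$, $L$ and $\tau<2\pi$, and let $d\to\infty$. The nodes are distinct modulo $2\pi$, so $d^{-1}\sum_{j\le d}|q(j)|^2\to\sum_ib_i^2$. For RKR, (5) and (6) give
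$$1-r(\Psi)\to2\Phi\Big(-\frac\tau2\sqrt{N/L}\Big).$$
For KRK, $1/L$ is replaced by $(L-\frac12)/L^2$. In both cases the limiting rejection rate is asymptotic to $\tau\sqrt{N/(2\pi L)}$ as $L\to\infty$.

Finally, take a deterministic stepsize and $N$ large, so that $L$ may be treated as a continuous parameter. In this limit the number of accepted proposals per timestep is proportional to $s^2\Phi(-s/2)$, with $s=\tau\sqrt{N/L}$. This is the efficiency function of random walk Metropolis, which is maximized at acceptance rate $0.234$ [14].

## Appendix A Proof of Theorem 1

The first lemma shows that the mean energy error is quadratic in the integration error, with no factor depending on the dimension.

**Lemma 1.** *Fix $\epsilon$ and put $u=\Psi\circ\varphi_\tau^{-1}-\mathrm{id}$. Under the first condition in (7),*
$$\mathbb E_\Pi\Delta\le\frac{1+\kappa}2\,\mathbb E_\Pi|u|^2+\frac12\,\mathbb E_\Pi\|u'\|_F^2.$$

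*Proof.* The point $y=\varphi_\tau(z)$ has law $\Pi$, and $\Delta=H(y+u(y))-H(y)$. In the variable $z$ the Hessian of $H$ has norm at most $1+\kappa$, so
$$\Delta\le\nabla H(y)^Tu(y)+\frac{1+\kappa}2|u(y)|^2.$$
Both $u$ and $\nabla H$ are Lipschitz, and $\Pi$ has second moments. Integration by parts therefore gives $\mathbb E[\nabla H^Tu]=\mathbb E\operatorname{tr}u'$.

The matrix $I+u'$ is similar to a symplectic matrix. Its eigenvalues $\lambda_j$, counted with multiplicity, are thus permuted by inversion. Hence
$$\operatorname{tr}u'=-\frac12\sum_j(\lambda_j-1)(\lambda_j^{-1}-1)\le\frac12\sum_j|\lambda_j-1|^2\le\frac12\|u'\|_F^2,$$
by the inequalities of Cauchy–Schwarz and Schur. ∎

The second lemma is the only place in this proof where the randomization is used.

**Lemma 2.** *Let $\mathcal V_t$ be a strongly continuous unitary group on a Hilbert space, and let $f(t)=\mathcal V_tv$. For every integer $k\ge0$,*
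$$\mathbb E_\epsilon\|Q_k[f]\|^2\le16\,k\,\bar\epsilon^2\|v\|^2.$$

*Proof.* By the spectral theorem, $\|Q_k[f]\|^2$ is the integral of $|q_k(\nu)|^2$ against a measure of mass $\|v\|^2$ that does not depend on $\epsilon$. It suffices to prove $\mathbb E|q_k(\nu)|^2\le16k\bar\epsilon^2$ for each real $\nu$ and $k\ge1$.

For $|\xi|\le\pi/2$ we have $|\chi(\xi)-1/\xi|\le2/\pi$. By (4) this settles the case $|\nu|\bar\epsilon\le\pi$. It also shows that, for all $\xi$,
$$|q_k(\nu)|\le\bar\epsilon\,\big(|\sin k\xi/\sin\xi|+2/\pi\big).$$
If $|\nu|\bar\epsilon>\pi$, then $\xi$ is uniform on an interval of length $l>\pi/10$. This interval is covered by at most $10l/\pi$ intervals of length $\pi$. On each of them $(\sin k\xi/\sin\xi)^2$ has integral $\pi k$, so its expectation is at most $10k$. Finally, $\sqrt{10k}+2/\pi\le4\sqrt k$. ∎

*Proof of Theorem 1.* Let $\|\cdot\|_{\rm rms}$ denote the root mean square, over $z\sim\Pi$ and $\epsilon$, of the Euclidean or Frobenius norm. Put $\delta=\bar\epsilon\sqrt L$, so that $\delta^2=T^2/L$.

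We use the notation of (2), with $t_{m+1}=\tau$. Let $\bar b_j$ be the value of $b_j$ at $\epsilon=\bar\epsilon$. Then $0\le b_j\le\bar b_j$ and $\sum_j\bar b_j=T$. Define
$$f(t)=F_t(w(t))=R_{-t}F(\varphi_tz),\qquad G(t)=F_t'(w(t))=R_{-t}F'(\varphi_tz)R_t.$$
The maps $v\mapsto R_{-t}\,v\circ\varphi_t$ and $M\mapsto R_{-t}(M\circ\varphi_t)R_t$ form strongly continuous unitary groups on the complex vector-valued and matrix-valued spaces $L^2(\Pi)$. Thus Lemma 2 applies to $f$ with $\|v\|^2=N_0$, and to $G$ with $\|v\|^2=N_1$.

*Step 1: trajectories.* For $1\le i\le m+1$ put
$$c_i=t_i-\sum_{j<i}b_j,\qquad e_i=w_{i-1}-w(t_i)+c_if(t_i).$$
Since $c_{m+1}=0$, we have $\Psi(z)-\varphi_\tau(z)=R_\tau e_{m+1}$. From (2),
$$e_i=\mathcal E_i+\sum_{j<i}b_j\big(F_{t_j}(w_{j-1})-f(t_j)\big),\qquad \mathcal E_i=\sum_{j<i}b_jf(t_j)+c_if(t_i)-\int_0^{t_i}f. \tag{12}$$
The vector $R_{t_j}f(t_j)$ has zero $x$-component, and $F$ depends only on $x$. So, with $G_j=F'_{t_j}(w_{j-1})$, condition (7) yields
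$$|F_{t_j}(w_{j-1})-f(t_j)|\le\kappa|e_j|,\qquad\|G_j-G(t_j)\|_F\le\gamma|e_j|. \tag{13}$$

We have $\mathcal E_{m+1}=Q_L[f]$. For $i\le m$,
$$\mathcal E_i=Q_{i-1}[f]\quad\text{(KRK)},\qquad\mathcal E_i=Q_{i-1}[f]+\int_{t_i-\epsilon/2}^{t_i}\big(f(t_i)-f(t)\big)dt\quad\text{(RKR)}. \tag{14}$$
By Lemma 2, $\|\mathcal E_i\|_{\rm rms}\le(4\sqrt L+1)\bar\epsilon\sqrt{N_0}\le5\delta\sqrt{N_0}$. Hence
$$\|e_i\|_{\rm rms}\le5\delta\sqrt{N_0}+\kappa\sum_{j<i}\bar b_j\|e_j\|_{\rm rms}.$$
The discrete Gronwall lemma gives
$$\|e_i\|_{\rm rms}\le5e^{\kappa T}\delta\sqrt{N_0}, \tag{15}$$
which proves (9).

*Step 2: Jacobians.* Let $Y(t)$ and $Y_i$ be the Jacobians of $w(t)$ and $w_i$ with respect to $z$. Then $\dot Y=GY$ and $Y_i=(I+b_iG_i)Y_{i-1}$. Also $\|G(t)\|,\|G_i\|\le\kappa$, so $\|Y(t)^{\pm1}\|\le e^{\kappa t}$. The difference $Z_i=Y_{i-1}-Y(t_i)$ satisfies
$$Z_i=\Gamma_i+\sum_{j<i}b_j\big[G_jZ_j+(G_j-G(t_j))Y(t_j)\big], \tag{16}$$
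where
$$\Gamma_i=\sum_{j<i}b_jG(t_j)Y(t_j)-\int_0^{t_i}GY.$$
Substituting $Y(s)=Y(t_i)-\int_s^{t_i}GY$ gives
$$\Gamma_i=S_iY(t_i)-\int_0^{t_i}S(t)G(t)Y(t)\,dt,$$
with
$$S_i=\sum_{j<i}b_jG(t_j)-\int_0^{t_i}G,\qquad S(t)=\sum_{t_j<t}b_jG(t_j)-\int_0^tG.$$

Fix $s\in[0,L]$. Each of $S_i$ and $S(s\epsilon)$ equals some $Q_k[G]$, with $k\le L$ independent of $\epsilon$, plus at most two terms. One is a value of $G$ times a weight of modulus at most $\epsilon$. The other is an integral of $G$ over an interval of length at most $\epsilon$. By Lemma 2, both $S_i$ and $S(s\epsilon)$ have root mean square at most $6\delta\sqrt{N_1}$.

After the substitution $t=s\epsilon$, Minkowski's inequality gives
$$\|\Gamma_i\|_{\rm rms}\le6\delta\sqrt{N_1}\Big(e^{\kappa T}+\int_0^L\kappa\bar\epsilon\,e^{\kappa\bar\epsilon s}ds\Big)\le12e^{\kappa T}\delta\sqrt{N_1}.$$
We insert this, (13) and (15) into (16) and apply the Gronwall lemma again:
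$$\|Z_i\|_{\rm rms}\le e^{3\kappa T}\delta\big(12\sqrt{N_1}+5\gamma T\sqrt{N_0}\big).$$

*Step 3: the mean energy error.* At the point $\varphi_\tau(z)$ we have $u=R_\tau e_{m+1}$ and $u'=R_\tau Z_{m+1}Y(\tau)^{-1}R_{-\tau}$. By Steps 1 and 2 and Cauchy–Schwarz,
$$\mathbb E|u|^2\le25e^{2\kappa T}\delta^2N,\qquad\mathbb E\|u'\|_F^2\le e^{8\kappa T}(144+25\gamma^2T^2)\,\delta^2N.$$
Lemma 1 now yields
$$\mathbb E\Delta\le85\,(1+\kappa)\,e^{8(\kappa+\gamma)T}L\bar\epsilon^2N. \tag{17}$$

*Step 4: removing the exponential.* Let $n=1+\lfloor16(\kappa+\gamma)T\rfloor$. If $L<n$, Proposition 1 gives $r^2\le T^2N\le nT^2N/L$, which implies (8).

If $L\ge n$, cut the integration into $n$ consecutive pieces of $L_j\le2L/n$ timesteps. Then $8(\kappa+\gamma)L_j\bar\epsilon\le1$. Apply (17) to each piece, and then use (1) and Cauchy–Schwarz:
$$r\le\sum_{j=1}^n\Big(\frac{85e}2(1+\kappa)L_j\bar\epsilon^2N\Big)^{1/2}\le\big(116\,(1+\kappa)\,n\,L\bar\epsilon^2N\big)^{1/2}.$$
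This proves (8). ∎

## Appendix B Proof of Theorem 2

Here $T=\pi/2$, and $c,C$ are positive absolute constants whose values may change from line to line.

### B.1 The upper bound

We allow complex coefficients in the next lemma for later use.

**Lemma 3.** *Let $F(z)=Bz$, where $B$ is a complex matrix that vanishes outside its lower left $d\times d$ block and has $\|B\|\le1$. If $\epsilon\|\Omega\|\le\pi/2$, the matrices $\Psi$ and $\varphi_\tau$ satisfy*
$$\|\Psi-\varphi_\tau\|_F\le C\,\|\Omega\|\,\epsilon^2\,\|B\|_F.$$

*Proof.* Repeat Step 1 above with the identity matrix as initial condition. Then $f(t)=e^{-tA}Be^{t(A+B)}$, and $\|f(t)\|_F\le e^{\pi/2}\|B\|_F$ on $[0,\tau]$. Moreover $\dot f=\mathcal Mf$, where $\mathcal MX=X(A+B)-AX$. With respect to the Frobenius norm, $\|\mathcal M\|\le3\|\Omega\|$.

The function $\eta$ in (3) is analytic for $|y|<2\pi$ and vanishes at $0$. Since $\|\epsilon\mathcal M\|\le3\pi/2$, its power series gives $\|\eta(\epsilon\mathcal M)\|\le C\epsilon\|\Omega\|$. By (3),
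$$Q_k[f]=\epsilon\,\eta(\epsilon\mathcal M)\big(f(k\epsilon)-f(0)\big).$$
This has norm at most $C\|\Omega\|\epsilon^2\|B\|_F$. So does the integral in (14), because $\|\dot f\|_F\le C\|\Omega\|\|B\|_F$. The Gronwall lemma applied to (12) concludes the proof. ∎

*Proof of Theorem 2(a).* If $L\ge C(1+D)$, use (8) with $\gamma=0$, together with (10).

Suppose instead that $L\ge C(\Lambda+\Lambda^{1/2}D^{1/4})$. Then Lemma 3 applies, with $\|B\|_F^2\le D$. The map $u=(\Psi-\varphi_\tau)\varphi_\tau^{-1}$ is linear, and $\|\varphi_\tau^{-1}\|\le C$. The law $\Pi$ is centred with covariance at most $2I$. Lemma 1 gives $\mathbb E\Delta\le CD\Lambda^2/L^4$, and we conclude by (1). ∎

### B.2 A pair of coupled oscillators

An *$\omega$-block*, for $\omega\ge1$, is the two-dimensional target with $\Omega=\operatorname{diag}(1,\omega)$ and $U_1=\alpha\theta_1\theta_2$.

**Lemma 4.** *There are absolute constants $\alpha_0,c_1>0$ with the following property. Fix $\epsilon$ and $L$ with $\tau\le\pi/2$. Suppose that either $h=1$, or $h=\omega\epsilon^2$ and $\omega\epsilon\le\pi/2$. If $|q_L(\omega+1)|\ge h/1000$ and $0<\alpha\le\alpha_0$, then the $\omega$-block satisfies*
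$$\mathbb E_\Pi\, e^{-\Delta/2}\le\exp(-c_1\alpha^2h^2).$$

*Proof.* Write $H=\frac12z^TM(\alpha)z$ and $\Delta=\frac12z^TW(\alpha)z$, where
$$W(\alpha)=\Psi^TM\Psi-\varphi_\tau^TM\varphi_\tau.$$
This is an entire function of $\alpha$, and $W(0)=0$. On the complex disc $|\alpha|\le1$ the matrices $M$, $\Psi$ and $\varphi_\tau$ are bounded by absolute constants. Hence $\|W\|_F\le Ch$ there: this is immediate if $h=1$, and follows from Lemma 3 otherwise. Let $W_1$ be the derivative of $W$ at $0$. Cauchy's estimates give
$$\|W(\alpha)-\alpha W_1\|_F\le Ch|\alpha|^2,\qquad|\alpha|\le1/2. \tag{18}$$

The formulas for $\dot H$ in the proof of Proposition 1 show that
$$\tfrac12z^TW_1z=-Q_L\Big[\frac d{dt}(\theta_1\theta_2)\Big],$$
with the right-hand side evaluated along the unperturbed rotation $R_tz$. For $z\sim\mathcal N(0,I)$, the process $\theta_1(t)\theta_2(t)$ is centred and stationary, with autocovariance
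$$\frac{\cos(\omega+1)t+\cos(\omega-1)t}{2\omega^2}.$$
Taking variances on both sides,
$$\tfrac12\|W_1\|_F^2=\sum_\pm\frac{(\omega\pm1)^2}{2\omega^2}\,|q_L(\omega\pm1)|^2\ge\tfrac12|q_L(\omega+1)|^2.$$
With (18), this gives $\|W(\alpha)\|_F\ge\alpha h/2000$, provided that $\alpha_0\le1/2$ is small enough.

Let $s_1,\dots,s_4$ be the singular values of $M^{1/2}\Psi M^{-1/2}$. They are bounded by $C$ and have product $1$. Since $\varphi_\tau^TM\varphi_\tau=M$,
$$\sum_j(s_j^2-1)^2=\|M^{-1/2}WM^{-1/2}\|_F^2\ge c\alpha^2h^2.$$
A Gaussian integral now yields
$$\big(\mathbb E\,e^{-\Delta/2}\big)^{-2}=\prod_j\frac{1+s_j^2}{2s_j}=\prod_j\Big(1+\frac{(s_j^2-1)^2}{2s_j(1+s_j)^2}\Big)\ge1+c\alpha^2h^2.$$
As $\alpha h$ is bounded, the lemma follows. ∎

### B.3 The lower bound

*Proof of Theorem 2(b).* We may assume that $D$ exceeds any given absolute constant, since otherwise the statement is void for small $c$. Put
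$$\alpha=\min\{\kappa,\alpha_0\},\qquad n_2=\Big\lceil\frac1{c_1\alpha^2}\Big\rceil,\qquad n_1=\Big\lfloor\min\Big\{\Lambda,\frac d{4n_2}\Big\}\Big\rfloor,\qquad\omega_*=\max\Big\{1,\frac{n_1}5\Big\}.$$
Then $\alpha\ge c\kappa$, $n_1\ge1$ and $n_1\ge c\min\{\Lambda,D\}$.

The target is the product of:

- $n_2$ copies of the $\omega$-block for each $\omega=1,\dots,n_1$;
- $\lfloor d/4\rfloor$ copies of the $\omega_*$-block;
- unperturbed standard normal variables in the remaining coordinates.

It belongs to $\mathcal G(d,\kappa,\Lambda)$. Given $\epsilon$, the acceptance rate is at most $\mathbb E\,e^{-\Delta/2}$, which factorizes over the blocks. Every factor is at most $1$, because $\mathbb E\,e^{-\Delta}=1$ for each block.

*Case $L\le n_1/5$.* For every possible stepsize, $2\pi/\epsilon\in[4L,5L]$. Let $\omega+1$ be an integer nearest to $2\pi/\epsilon$, so that $1\le\omega\le n_1$. In (4) we then have $\xi=\pi+y$ with $|y|\le\pi/(8L)$. Therefore
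$$|q_L(\omega+1)|\ge\tau\,\frac{\sin Ly}{Ly}\Big(y\cot y-\frac{|y|}\xi\Big)\ge0.4\pi\cdot0.97\cdot\Big(0.94-\frac17\Big)>\frac12.$$
Lemma 4 with $h=1$, applied to the $n_2$ copies of this block, bounds the acceptance rate by $e^{-1}$.

*Case $L>n_1/5$.* Now $\omega_*\le L$. Hence $\omega_*\epsilon\le\pi/2$ and $\xi=(\omega_*+1)\epsilon/2\le\pi/2$. In this range $|\chi(\xi)-1/\xi|\ge\xi/6$, and so
$$|q_L(\omega_*+1)|\ge\tfrac1{12}\,\omega_*\epsilon^2\,|\sin L\xi|.$$
The variable $L\xi$ is uniform on an interval of length at least $\pi/10$. The set where $|\sin|<0.012$ has measure less than $0.025$ in each interval of length $\pi$. By the covering argument of Lemma 2, $|\sin L\xi|\ge0.012$ with probability at least $0.9$.

For such stepsizes Lemma 4 applies to the $\omega_*$-blocks, with $h=\omega_*\epsilon^2$. Consequently
$$1-r\le0.1+\exp\big(-cD\omega_*^2/L^4\big),$$
which is at most $1/2$ if $L\le cD^{1/4}\omega_*^{1/2}$.

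The two cases show that $r\ge1/2$ for all $L\le\max\{n_1/5,\ cD^{1/4}n_1^{1/2}\}$. This maximum is at least $cD$ if $D\le\Lambda$, and at least $c(\Lambda+\Lambda^{1/2}D^{1/4})$ if $D\ge\Lambda$. ∎
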